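\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mt}{\mu^{\langle 2\rangle}}

\title{\bfseries The Limits of Debiasing in Three-Way Fixed Effects Logit Models with Missing Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a static logit model with sender-time, receiver-time, and sender-receiver effects, in a panel whose three dimensions are of order $N$. If the panel is complete, an analytical bias correction reduces the error of the slope estimator from order $1/N$ to order $N^{-3/2}$. We determine how many observations can be missing before this gain is lost, assuming exogenous missingness, bounded parameters, and bounded non-collinear regressors. Suppose that every fixed effect keeps at least a fixed share $\delta$ of its observations. If $\delta>1/2$, the correction remains valid for every missing-data pattern, although the estimates of the effects need not exist. For $\delta=1/2$ we construct a panel in which the Fisher information for the slope is of order $N^3$, but no estimator converges uniformly faster than $1/N$. The overall share of missing cells in this panel can be made smaller than any given constant. Since the rate $1/N$ is attainable for every $\delta>0$, both the threshold and the lower bound are sharp.
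\end{abstract}

\section{Introduction}

The incidental parameter problem of Neyman and Scott (1948) is unusually strong in three-dimensional panels. Stammann (2023) studies the logit model with index $x_{ijt}'\beta+\alpha_{it}+\gamma_{jt}+\rho_{ij}$, where all panel dimensions are of order $N$. The maximum likelihood estimator of $\beta$ then has a bias of order $1/N$ and a standard deviation of order $N^{-3/2}$. Her bias correction therefore improves the rate of convergence, whereas in two-dimensional panels with proportional dimensions a correction only recenters the limit.

Three-dimensional panels are rarely complete. Stammann (2023, Remark 3) notes that a bounded number of missing observations per index is harmless. Czarnowske and Stammann (2025, Remark 1) suggest more broadly that conditionally random attrition raises no theoretical difficulty. To our knowledge, the only missing observations for which the correction has been justified formally are self-ties.

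In this paper, we find out how far the result can be extended. We keep the usual independence, compactness, and non-collinearity conditions. The missing-data pattern is non-random, and hence exogenous. We ask what is possible if each fixed effect keeps at least a share $\delta$ of the observations that it has in the complete panel.

Our main finding is that the best worst-case rate for $\beta$ jumps at one half:
\[
N^{-3/2}\quad\text{if }\delta>1/2,\qquad\qquad N^{-1}\quad\text{if }0<\delta\le 1/2 .
\]
Three theorems establish this. First, for even panel dimensions and a sufficiently small non-collinearity constant, we construct a pattern with $\delta=1/2$ and a treatment dummy for which every estimator has a worst-case error of at least order $1/N$. The panel can be chosen $99\%$ complete. No analytical, jackknife, bootstrap, or conditional likelihood method can restore the faster rate there. Second, a simple estimator attains $1/N$ for every $\delta>0$. Third, for $\delta>1/2$ Stammann's debiased estimator, computed from the observed cells, is asymptotically normal and correctly centered. The third theorem holds under a weaker overlap condition, which also allows for absent pairs and for random missingness at any fixed rate below one.

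The correction was proposed by Hinz, Stammann, and Wanner (2020) and builds on Fern\'andez-Val and Weidner (2016, 2018). The most general theory for it is Czarnowske and Stammann (2025). They cover other links and predetermined regressors, in panels that are balanced apart from self-ties. Weidner and Zylkin (2021) treat the Poisson model, and Muris and Pakel (2025) develop a conditional logit estimator. For unbalanced \emph{two-way} panels, Czarnowske and Stammann (2026) justify bias correction under a spectral gap condition based on Jochmans and Weidner (2019). Halkiewicz (2026) studies linear regressions in which a few observations carry most of the identifying variation. We are not aware of an earlier lower bound for unbalanced three-way panels that applies to all estimators. Section \ref{sec:diff} credits the tools that we borrow.

Section \ref{sec:model} sets up the model and the estimators. Section \ref{sec:theory} states the results, Section \ref{sec:diff} compares them with earlier work, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix and use no result from the papers just cited.

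\section{Model and estimator}\label{sec:model}

\subsection{Model}

Let $\Gamma=\cI\times\cJ\times\cT$ be a grid of $I$ senders, $J$ receivers, and $T$ periods. We observe a binary outcome $y_e$ and regressors $x_e\in\mathbb{R}^K$ for the cells $e=(i,j,t)$ in a set $\Omega\subseteq\Gamma$. The model is
\begin{equation}\label{eq:model}
\Pr(y_e=1)=\mu(\eta_e),\qquad \eta_e=x_e'\beta^0+\alpha^0_{it}+\gamma^0_{jt}+\rho^0_{ij},\qquad \mu(z)=\frac{1}{1+\exp(-z)} .
\end{equation}
We write $\cV$ for the space of all arrays on $\Gamma$ of the form $Z_{ijt}=\alpha_{it}+\gamma_{jt}+\rho_{ij}$.

Fixing one index gives a \emph{slice} of $\Gamma$, and fixing two gives a \emph{line}. Each fixed effect belongs to one line. We call $(i,j,\cdot)$ a \emph{pair}, and we call $(i,\cdot,t)$ and $(\cdot,j,t)$ \emph{cross-sectional lines}. The smallest observed share of a line is
\[
\delta(\Omega)=\min_{\text{lines }\ell}\ |\ell\cap\Omega|/|\ell| .
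\]

\subsection{Fixed effects estimation}

With missing cells, the likelihood may have no maximizer.

\begin{example}[Non-existence]\label{ex:thirds}
Let $I=J=T=N$ be a multiple of three, and observe the cells with $i+j+t\not\equiv0\pmod 3$. On a $3\times3\times3$ grid, $\cV$ has dimension $19$ and only $18$ cells are observed. So some nonzero $Z\in\cV$, depending only on the residues of the indices, vanishes on all observed cells. Now observe one more cell, at which $Z\ne0$. Moving the effects along $Z$ changes the index of this cell alone. Thus the likelihood has no maximizer, whatever the outcomes are, although $\delta(\Omega)\ge2/3$.
\end{example}

We therefore use extended maximum likelihood (see Fienberg and Rinaldo 2012). Take a sequence $(\beta_k,Z_k)\in\mathbb{R}^K\times\cV$ along which the likelihood tends to its supremum. A \emph{fit} $(\hat\beta,\hat\mu)$ is a limit point of $(\beta_k,\mu(x\beta_k+Z_k))$. Cells with $\hat\mu_e\in\{0,1\}$ receive weight zero below, which corresponds to the practice of dropping perfectly classified observations.

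Let $\omega_e$ and $\mt_e$ be the first and second derivatives of $\mu$ at $\eta_e$. Let $\tilde x$ be the residual from the $\omega$-weighted regression of $x$ on $\cV$, using the cells in $\Omega$. Define
\begin{equation}\label{eq:Wb}
W=\sum_{e\in\Omega}\omega_e\tilde x_e\tilde x_e',\qquad
b=-\frac12\sum_{\ell}\frac{\sum_{e\in\ell\cap\Omega}\mt_e\tilde x_e}{\sum_{e\in\ell\cap\Omega}\omega_e},
\end{equation}
where $\ell$ runs over the lines with positive total weight. The matrix $W$ is the Fisher information for $\beta$ when the effects are unknown.

To obtain $\widehat W$ and $\hat b$, replace $\omega_e$ by $\hat\omega_e=\hat\mu_e(1-\hat\mu_e)$, replace $\mt_e$ by $\hat\omega_e(1-2\hat\mu_e)$, and replace $\tilde x$ by the $\hat\omega$-weighted residual $\hat x$. The debiased estimator is
\begin{equation}\label{eq:debiased}
\tilde\beta=\hat\beta-\widehat W^{-1}\hat b .
\end{equation}
For $\Omega=\Gamma$, this is the estimator of Stammann (2023).

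\section{Asymptotic theory}\label{sec:theory}

\subsection{Assumptions}

We treat $\Omega$, the regressors, and the effects as non-random. Equivalently, we condition on them.

\begin{assumption}[Sampling and regularity]\label{as:1}
The number $K$ and the positive constants $c_1,c_2,c_3$ do not depend on $N$.
\begin{enumerate}[i)]
\item Sampling: The outcomes $y_e$, $e\in\Omega$, are independent and follow \eqref{eq:model}.
\item Compactness: All entries of $x$, $\beta^0$, $\alpha^0$, $\gamma^0$, and $\rho^0$ lie in $[-c_1,c_1]$.
\item Non-collinearity: $\sum_{e\in\Omega}(x_e'a-Z_e)^2\ge c_2N^3$ for all unit vectors $a$ and all $Z\in\cV$.
\item Asymptotics: $N\le I,J,T\le c_3N$ and $N\to\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Overlap]\label{as:2}
There is a constant $\kappa>0$ with the following properties.
\begin{enumerate}[i)]
\item Each pair is observed either never or in at least $\kappa T$ periods.
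\item Any two parallel cross-sectional lines in a common slice, not necessarily distinct, are both observed in at least a share $\kappa$ of their positions.
\end{enumerate}
\end{assumption}

\begin{remark}[Assumptions \ref{as:1} and \ref{as:2}]
Assumption \ref{as:1} carries the conditions of Stammann (2023) over to the observed cells. It implies that all eigenvalues of $W$ are of exact order $N^3$. If $\delta(\Omega)\ge\delta>1/2$, then Assumption \ref{as:2} holds with $\kappa=2\delta-1$. It also covers much sparser panels. Suppose that cells are observed independently with probabilities at least $p>0$, except that self-ties may be excluded. By Hoeffding's inequality, the assumption then holds with $\kappa=p^2/2$ with probability approaching one (wpa1).
\end{remark}

\subsection{Lower bound}

The first theorem shows that Assumption \ref{as:1} does not guarantee that a useful bias correction exists.

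\begin{theorem}[Impossibility at one half]\label{th:lower}
Fix $\varepsilon\in(0,1/2]$, and let $I,J,T$ be even and satisfy Assumption \ref{as:1} iv). For all large $N$ there are a pattern $\Omega$ with
\[
\delta(\Omega)\ge1/2\qquad\text{and}\qquad|\Omega|\ge(1-\varepsilon)IJT,
\]
a single regressor $x$ that is the indicator of a product set, and a set $\Theta_N$ of parameter values, with the following properties.
\begin{enumerate}[i)]
\item Assumption \ref{as:1} holds throughout $\Theta_N$, with $c_1=1$ and $c_2=(\varepsilon/84)^3/60$.
\item Every sequence of estimators $\beta^\ast$ satisfies
\[
\liminf_{N\to\infty}\ \sup_{\Theta_N}\ \Pr\big(|\beta^\ast-\beta^0|\ge1/N\big)\ge1/2 .
\]
\item Suppose that a confidence interval has coverage at least $1-\tau-o(1)$ uniformly over $\Theta_N$. Then, at some point of $\Theta_N$, its length is at least $2/N$ with probability at least $1-2\tau-o(1)$.
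\end{enumerate}
\end{theorem}

Appendix \ref{app:lower} contains the proof.

\begin{remark}[Theorem \ref{th:lower}]
In our construction, all outcomes are fair coin flips except at $m\asymp N$ cells, whose log-odds $\theta_1,\dots,\theta_m$ vary freely in an interval. The pattern forces $\beta^0=m^{-2}\sum_\nu\theta_\nu$. A local calculation gives a variance of order $m\cdot m^{-4}$, in line with the Fisher information. However, each $\theta_\nu$ is seen through a single binary outcome. The data reveal the average probability of these cells, which does not determine their average log-odds. This leaves an error of order $1/m$. The theorem is a worst-case statement and does not say that such patterns are common.
\end{remark}

The order of the lower bound cannot be raised. Put $c_\eta=Kc_1^2+3c_1$, so that $|\eta_e|\le c_\eta$. Let $\mu_\ast$ equal $\mu$ on $[-c_\eta,c_\eta]$ and continue it along its tangents outside this interval. Define $\check\beta$ by the likelihood equations for the slope and the effects, with $\mu_\ast$ in place of $\mu$.

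\begin{theorem}[Matching upper bound]\label{th:upper}
Let Assumption \ref{as:1} hold and let $\delta(\Omega)\ge\delta>0$. Then $\check\beta$ exists, is unique, and satisfies $\E\norm{\check\beta-\beta^0}_2^2\le C/N^2$, where $C$ depends only on $K,c_1,c_2,c_3$, and $\delta$.
\end{theorem}

Appendix \ref{app:upper} contains the proof.

\subsection{Bias correction}

Above one half, the existing correction needs no modification.

\begin{theorem}[Asymptotic distribution of the debiased estimator]\label{th:clt}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Then a fit exists wpa1 and, for any choice of fit,
\[
\tilde\beta-\beta^0=W^{-1}\sum_{e\in\Omega}\tilde x_e\big(y_e-\mu(\eta_e)\big)+\OP(N^{-2}),\qquad
\widehat W^{1/2}(\tilde\beta-\beta^0)\overset{d}{\to}\mathcal{N}(0,\mathbb{I}_K).
\]
In particular, this holds under Assumption \ref{as:1} whenever $\delta(\Omega)\ge\delta$ for a fixed $\delta>1/2$.
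\end{theorem}

Appendix \ref{app:clt} contains the proof.

\begin{remark}[Theorem \ref{th:clt}]
The rate $N^{-3/2}$ is optimal, since changing $\beta^0$ by this amount gives a Kullback--Leibler divergence of order at most one. Together, the three theorems thus determine the worst-case rate for every fixed $\delta\in(0,1]$, for even dimensions, $c_1\ge1$, and sufficiently small $c_2$.
\end{remark}

The proof of Theorem \ref{th:clt} rests on the following deterministic fact, which we prove in Appendix \ref{app:projection}.

\begin{lemma}[Bounded projection]\label{le:projection}
Let Assumptions \ref{as:1} iv) and \ref{as:2} hold, and let $\omega_e\in[c_0,1]$, $e\in\Omega$, be arbitrary weights with $c_0>0$. For $f\in\mathbb{R}^\Omega$, let $\Phi f$ be the array of smallest Euclidean norm among the minimizers of $\sum_{e\in\Omega}\omega_e(f_e-Z_e)^2$ over $Z\in\cV$. There is a constant $C$, depending only on $\kappa,c_0,c_3$, such that
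\[
\max_{e\in\Gamma}|(\Phi f)_e|\le C\max_{e\in\Omega}|f_e| .
\]
Moreover, the arrays in $\cV$ that vanish on $\Omega$ form a space whose dimension exceeds the number of unobserved pairs by at most $C$.
\end{lemma}

\section{Differences to previous results in the literature}\label{sec:diff}

\subsection{The incidental parameter Hessian}

Stammann (2023, Lemma 2) and Czarnowske and Stammann (2026) bound the smallest eigenvalue of the normalized incidental parameter Hessian away from zero. Arguments of this kind cannot reach the threshold. In Example \ref{ex:thirds}, the Hessian is singular before the last cell is added, even under the usual normalization of the effects. Afterwards, a change of order one in a fixed share of the effects moves the index of just one observation. Lemma \ref{le:projection} shows that such nearly singular directions are few and do not inflate weighted projections.

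At one half, a slice can split into two disconnected parts, and each such slice contributes a free parameter. The remaining observed cells can impose linear equations on these parameters, including $2v=v'+v''$. Repeating this equation along a tree turns log-odds of order one at a few cells into a slope of order $1/N$.

\subsection{Origin of the tools}

View the observed cells as triangles and the lines as edges. The matrix of fixed effect dummies is then the coboundary operator of a two-dimensional simplicial complex. Ding, Kyng, Probst Gutenberg, and Zhang (2022) show that such complexes can encode general linear systems through difference and averaging equations. De Loera and Onn (2006) prove a related universality result for three-way tables. Our construction uses averaging equations in the same spirit. In addition, it has to keep every line half observed, the effects bounded, and the information of order $N^3$. Its last step is the standard comparison of two priors (Tsybakov 2009, Chapter 2).

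Lemma \ref{le:rounding} below is a real-valued relative of cosystolic expansion (Kaufman, Kazhdan, and Lubotzky 2016). Its proof combines averaging over a base point, as in Gromov (2010), with rounding by simultaneous Diophantine approximation, as in Frank and Tardos (1987). The dimension bound in Lemma \ref{le:projection} uses an argument of Grothendieck (1954).

\section{Conclusion}\label{sec:conclusion}

Under the usual regularity conditions, the analytical correction for the static three-way logit model tolerates every exogenous pattern that leaves each effect a fixed majority of its observations. At one half this guarantee fails for all estimators. Neither a large Fisher information nor a small overall share of missing cells rules out the failure. The overlap condition does, and it can be checked from the pattern alone. We leave predetermined regressors and panel dimensions of different orders for future work.

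\appendix
\bigskip
\noindent{\LARGE\bfseries Appendix}

\section{Notation}

The positive constants $c$ and $C$ may change from line to line and depend only on the constants in the assumptions. Products and functions of vectors are taken elementwise unless a transpose appears. We write $1_A$ for the indicator of $A$, $\norm{\cdot}_p$ for vector norms and the matrix norms they induce, and $\norm{\cdot}_F$ for the Frobenius norm. A matrix with bounded $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ has bounded $\norm{\cdot}_p$ for every $p$.

Let $u=y-\mu(\eta)$. By Assumption \ref{as:1}, $c\le\omega_e\le1/4$, and $\E(a'u)^4\le C\norm{a}_2^4$ for non-random $a$.

Given the set of cells in use, $V$ denotes the restriction of $\cV$ to it, $L=V+\operatorname{span}(x)$, and $D=\operatorname{diag}(\omega)$. Let $Q$ be the symmetric matrix for which $QD$ is the $\omega$-weighted projection on $L$. Define $Q_V$ in the same way from $V$. Then $QDQ=Q$ and $\norm{Q}_2\le C$, so that
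\begin{equation}\label{eq:rows}
\textstyle\sum_fQ_{ef}^2\le CQ_{ee}\le C .
\end{equation}
Finally, let $\omega(\ell)$ be the total weight of the line $\ell$, and let $S=\sum_\ell1_\ell1_\ell'/\omega(\ell)$. Here lines are restricted to the cells in use, and empty lines are omitted. Thus $b=-\frac12\sum_e\mt_e\tilde x_eS_{ee}$.

\section{Proofs of main text results}

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

We regard $\cI$, $\cJ$, and $\cT$ as disjoint sets. In each of them, give half of the indices the label $s=0$ and the other half the label $s=1$. Let $m=2^k$ be the largest power of two with $m\le\varepsilon N/42$. Then $m>\varepsilon N/84$, and $k\ge1$ for large $N$.

\medskip\noindent\textbf{The tree.} Take a tree with root $o$ in which nodes at depths $0,\dots,k-1$ have one child and nodes at depths $k,\dots,2k-1$ have two. It has $m$ leaves, all at depth $2k$. If $r(\nu)$ is the depth of the node $\nu$, then
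\begin{equation}\label{eq:tree}
\sum_\nu2^{-r(\nu)/2}=\sum_{r=0}^k2^{-r/2}+\sum_{r=k+1}^{2k}2^{r/2-k}<7 .
\end{equation}
Assign to the nodes pairwise disjoint classes $\cI_\nu\subset\cI$, $\cJ_\nu\subset\cJ$, and $\cT_\nu\subset\cT$. Each class consists of $\lceil m2^{-r(\nu)/2}\rceil$ indices with label one. Call these indices \emph{special}. By \eqref{eq:tree}, each dimension needs at most $14m\le\varepsilon N/3$ of them, so the assignment is possible. The classes of a leaf are singletons.

For an internal node $\nu$, let $\nu'$ and $\nu''$ be its children. If it has only one child, let $\nu''$ be an extra symbol $\ast$, and set $\cI_\ast=\cI_o$ and $\cJ_\ast=\cJ_o$. Let $\cT_\ast$ be the set of the $m$ periods assigned to leaves.

\medskip\noindent\textbf{The pattern.} Let $H$ be the union of the following pairwise disjoint blocks. The masses will be used below.
\begin{center}
\begin{tabular}{lll}
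\hline
Block & Present for & Mass of each block\\
\hline
$\cI_\nu\times\cJ_\nu\times\cT_\nu$ & every node $\nu$ & $2^{-r(\nu)}$\\
$\cI_{\nu'}\times\cJ_{\nu''}\times\cT_\nu$ and $\cI_{\nu''}\times\cJ_{\nu'}\times\cT_\nu$ & every internal node $\nu$ & $-2^{-r(\nu)-1}$\\
$\cI_\ast\times\cJ_\ast\times\cT_\ast$ & (one block) & $-1/m$\\
\hline
\end{tabular}
\end{center}
Let $\Omega$ consist of $H$, all cells with $s_i+s_j+s_t$ even, and all cells without a special index. The even cells fill half of every line, so $\delta(\Omega)\ge1/2$. At most $\varepsilon IJT$ cells have a special index, so $|\Omega|\ge(1-\varepsilon)IJT$. Let $x$ be the indicator of $\cI_o\times\cJ_o\times\cT_o$.

\medskip\noindent\textbf{Non-collinearity.} Define an array $h$, supported on $H$, by spreading the mass of each block evenly over its cells. Then $h'x=1$. Moreover, $h$ sums to zero over every slice, because the masses cancel on each class:
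\begin{itemize}
\item For $\nu\ne o$, the class $\cI_\nu$ receives $2^{-r(\nu)}$ from its own block and $-2^{-r(\nu)}$ from one block of its parent. The same holds for $\cJ_\nu$.
\item The classes $\cI_o$ and $\cJ_o$ each receive $1-\sum_{r<k}2^{-r-1}-1/m=0$.
\item For internal $\nu$, the class $\cT_\nu$ receives $2^{-r(\nu)}-2\cdot2^{-r(\nu)-1}=0$.
\item The period of a leaf receives $2^{-2k}-1/m^2=0$.
\end{itemize}
A block contributes its squared mass, divided by its size, to $\norm{h}_2^2$. For a node at depth $r$, the block in the first row of the table has at least $m^32^{-3r/2}$ cells. Each block in the second row has at least $m^32^{-3r/2}/2$ cells. Hence, by \eqref{eq:tree},
\[
\norm{h}_2^2\le2m^{-3}\sum_\nu2^{-r(\nu)/2}+m^{-5}\le15m^{-3}.
\]
Let $p_\cI,p_\cJ,p_\cT$ be the uniform probability vectors on the indices with label zero, and put
\[
\bar h=\sum_{(i,j,t)\in H}h_{ijt}\,(1_i-p_\cI)\otimes(1_j-p_\cJ)\otimes(1_t-p_\cT).
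\]
Each factor sums to zero. So $\bar h$ sums to zero over every line and is orthogonal to $\cV$.

Now expand the product. The terms with two or three factors $p$ vanish, because the slice sums of $h$ vanish. The three terms with one factor $p$ are supported on disjoint sets of cells with label sum two. By the Cauchy--Schwarz inequality, each has norm at most $\norm{h}_2$. The remaining term is $h$. Thus $\bar h$ is supported on $\Omega$, $\bar h'x=1$, and $\norm{\bar h}_2^2\le60m^{-3}$. For every $Z\in\cV$ we have $\bar h'(x-Z)=1$, and therefore
\[
\sum_{e\in\Omega}(x_e-Z_e)^2\ge m^3/60\ge c_2N^3 .
\]

\medskip\noindent\textbf{The parameters.} Let $\theta\in[0,\log3]^m$ be indexed by the leaves, and let $\bar\theta$ be its average. Set $v_\nu=\theta_\nu/2$ at the leaves, $v_\ast=0$, and $v_\nu=(v_{\nu'}+v_{\nu''})/2$ at the internal nodes. Put
\[
\beta^0=2v_o=\bar\theta/m .
\]
Define a function $a$ on the indices as follows. It equals $v_\nu$ on $\cI_\nu\cup\cJ_\nu$ for every node $\nu\ne o$. It equals $-2v_\nu$ on $\cT_\nu$ for every internal node $\nu$. It is zero elsewhere. Let
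\begin{gather*}
\alpha^0_{it}=a_i(s_t-\tfrac12)+a_t(s_i-\tfrac12),\qquad
\gamma^0_{jt}=a_j(s_t-\tfrac12)+a_t(s_j-\tfrac12),\\
\rho^0_{ij}=a_i(s_j-\tfrac12)+a_j(s_i-\tfrac12).
\end{gather*}
These values, as $\theta$ varies, form $\Theta_N$. They all lie in $[-1,1]$, which completes the proof of i).

The linear index is
\[
\eta_{ijt}=x_{ijt}\beta^0+a_i(s_j+s_t-1)+a_j(s_i+s_t-1)+a_t(s_i+s_j-1).
\]
It vanishes on cells without a special index. It also vanishes on even cells, since there the two labels that accompany a special index sum to one. On $H$ it equals $x_{ijt}\beta^0+a_i+a_j+a_t$. By the definitions of $v$ and $\beta^0$, this is zero on every block, except that it is $\theta_\nu$ on the single cell $\cI_\nu\times\cJ_\nu\times\cT_\nu$ of a leaf $\nu$.

\medskip\noindent\textbf{Two priors.} Under the first prior, $\theta_\nu=\log(5/3)$ for all leaves. Under the second, the $\theta_\nu$ are independent and uniform on $\{0,\log3\}$. Since
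\[
\mu(\log(5/3))=\tfrac58=\tfrac12\mu(0)+\tfrac12\mu(\log3),
\]
both priors give the data exactly the same law. Under the first, $\beta^0$ equals $\beta_1=\log(5/3)/m$. Note that $\frac12\log3-\log(5/3)>0.038$ and $m\le N/84$. Under the second prior, the law of large numbers therefore gives $\beta^0\ge\beta_1+0.03/m\ge\beta_1+2/N$ wpa1.

Let $\pi$ be the probability of $\beta^\ast<\beta_1+1/N$ under the common law. An error of at least $1/N$ has probability at least $1-\pi$ under the first prior and at least $\pi-o(1)$ under the second. This proves ii).

Under the common law, the interval in iii) contains $\beta_1$ with probability at least $1-\tau-o(1)$. It meets $[\beta_1+2/N,\infty)$ with probability at least $1-\tau-o(1)$ as well. Since the first prior is a point mass, iii) follows. \hfill$\square$

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}

The derivative of $\mu_\ast$ is Lipschitz and bounded below by $c$. The equations $y-\mu_\ast(\check\eta)\perp L$ are thus the first-order conditions of a strongly convex problem, and they have a unique solution $\check\eta\in L$. By non-collinearity, $\check\eta$ determines $\check\beta$.

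Since $Su\in V$, the vector $z=\check\eta-\eta-Su$ lies in $x(\check\beta-\beta^0)+V$. Hence $\norm{z}_2^2\ge c_2N^3\norm{\check\beta-\beta^0}_2^2$. Using $z'u=z'DQu$ and a Taylor expansion at $\eta$, we get
\begin{align*}
c\norm{z}_2^2&\le z'\big(\mu_\ast(\check\eta)-\mu_\ast(\eta+Su)\big)=z'\big(y-\mu_\ast(\eta+Su)\big)\\
&\le z'D(Q-S)u+C\norm{z}_2\norm{Su}_4^2 .
\end{align*}
Each row of $S$ has squared norm at most $C/N$, so $\E\norm{Su}_4^4\le CN$. By Lemma \ref{le:leverage}, $\E\norm{(Q-S)u}_2^2\le CN$. Therefore $\E\norm{z}_2^2\le CN$, which proves the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{th:clt}}\label{app:clt}

Let $B$ and $\Omega'=\Omega\setminus B$ be as in Lemma \ref{le:trim}. Until the last step, $V$, $L$, $Q$, $S$, $\Phi$, $\tilde x$, $W$, and $b$ refer to $\Omega'$. The estimators are always computed from $\Omega$. All bounds hold uniformly over the choice of fit.

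\medskip\noindent\textbf{Preliminaries.} By Lemma \ref{le:projection}, $\tilde x=x-\Phi x$ is defined and bounded on all of $\Omega$. Non-collinearity then gives $\lambda_{\min}(W)\ge cN^3-C|B|$, which is of order $N^3$. Hence the linear map
\[
\mathcal{E}f=\Phi f+\tilde xW^{-1}\sum_{e\in\Omega'}\omega_e\tilde x_ef_e
\]
from $\mathbb{R}^{\Omega'}$ to $\mathbb{R}^\Omega$ satisfies $\norm{\mathcal{E}}_\infty\le C$. The restriction of $\mathcal{E}f$ to $\Omega'$ is $QDf$, and that of $\Phi f$ is $Q_VDf$. By symmetry, $\norm{Q}_p+\norm{Q_V}_p\le C$ for all $p$. Since $Q=Q_V+\tilde xW^{-1}\tilde x'$ is positive semidefinite, Lemma \ref{le:trim} gives
\begin{equation}\label{eq:small}
\max_{e,f}|Q_{ef}|\le\frac{C}{(|B|+1)\log^3N}.
\end{equation}
Put $d=Qu$. By \eqref{eq:rows}, \eqref{eq:small}, and Hoeffding's inequality, $\norm{d}_\infty\le(\log N)^{-1/2}$ wpa1. We work on this event.

\medskip\noindent\textbf{Existence and localization.} Let $\eta_k=x\beta_k+Z_k$ be a maximizing sequence. Pass to any subsequence along which $\mu(\eta_k)$ converges, and call the limit $\hat\mu$. The log-likelihood is bounded above and has a Lipschitz gradient, so its gradient tends to zero along the sequence. Thus $y-\hat\mu$ is orthogonal, on $\Omega$, to $x$ and to $\cV$.

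Put $s=\mathcal{E}'\big((y-\hat\mu)1_B\big)$, so that $\norm{s}_1\le C|B|$. Applying the orthogonality to $\mathcal{E}z$ for $z\in L$ shows that $y-\hat\mu+s\perp L$ on $\Omega'$. By \eqref{eq:small}, $\norm{Qs}_\infty\le C/\log^3N$.

Let $r(z)=\mu(\eta+z)-\mu(\eta)-\omega z$. Its $e$-th entry vanishes at zero and has a derivative bounded by $C|z_e|$. For large $N$, the map $z\mapsto Q(u+s-r(z))$ is therefore a contraction of the ball $\norm{z}_\infty\le3(\log N)^{-1/2}$. Its fixed point $\Delta\in L$ satisfies
\begin{equation}\label{eq:fixed}
\Delta=d+R,\qquad R=Qs-Qr(\Delta).
\end{equation}
Since $QD\Delta=\Delta$, this means that $y+s-\mu(\eta+\Delta)\perp L$. Hence $\hat\mu-\mu(\eta+\Delta)\perp L$.

Now let $z_k=\eta_k-\eta-\Delta\in L$. For fixed $N$ and $k\to\infty$,
\[
c\min(\norm{z_k}_\infty^2,\norm{z_k}_\infty)\le z_k'\big(\mu(\eta_k)-\mu(\eta+\Delta)\big)=z_k'\big(\mu(\eta_k)-\hat\mu\big)=o(\norm{z_k}_\infty).
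\]
So $z_k\to0$, and $\beta_k-\beta^0=W^{-1}\tilde x'D(\eta_k-\eta)$ converges. Thus a fit exists. Every fit satisfies $\hat\mu=\mu(\eta+\Delta)$ on $\Omega'$ and, because $\tilde x'DQ=\tilde x'$,
\begin{equation}\label{eq:beta}
W(\hat\beta-\beta^0)=\tilde x'u+\tilde x's-\tilde x'r(\Delta).
\end{equation}

\medskip\noindent\textbf{Expansion.} By \eqref{eq:fixed},
\[
\norm{\Delta}_4\le\norm{d}_4+C|B|+C\norm{\Delta}_\infty\norm{\Delta}_4,\qquad \norm{R}_2\le C|B|+C\norm{\Delta}_4^2 .
\]
Lemma \ref{le:poly} i) now gives $\norm{\Delta}_4=\OP(N^{1/4})$ and $\norm{R}_2=\OP(N^{1/2})$.

Consider one column of $\tilde x$ at a time. Put $A=\operatorname{diag}(\tilde x\mt/2)$ and $a=\tilde x\mu^{\langle3\rangle}/6$, where $\mu^{\langle3\rangle}$ is the third derivative of $\mu$ at $\eta$. Taylor's theorem and H\"older's inequality give
\[
\tilde x'r(\Delta)=d'Ad+2d'AR+\sum_ea_ed_e^3+\cO\big(\norm{R}_2^2+\norm{R}_2(\norm{d}_4^2+\norm{\Delta}_4^2)+\norm{\Delta}_4^4\big).
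\]
The remainder is $\OP(N)$. So is the cubic term, by Lemma \ref{le:poly} iii). With $g=QAd$, the cross term is
\begin{align*}
d'AR&=g's-g'r(\Delta)\\
&=g's-\tfrac12\sum_e\mt_eg_ed_e^2+\cO\big(\norm{g}_4\norm{R}_2\norm{d+\Delta}_4+\norm{g}_4\norm{\Delta}_4^3\big).
\end{align*}
Here $|g's|\le C|B|$, and the other terms are $\OP(N)$ by Lemma \ref{le:poly} i) and iii). Finally, Lemma \ref{le:poly} ii) shows that $-d'Ad$ equals the corresponding entry of $b$ up to $\OP(N)$. Thus \eqref{eq:beta} becomes
\begin{equation}\label{eq:expansion}
W(\hat\beta-\beta^0)=\tilde x'u+b+\OP(N).
\end{equation}

\medskip\noindent\textbf{Removing $B$ from the plug-in estimates.} Let $\bar x$ be the $\hat\omega$-weighted residual computed from $\Omega'$. These weights are bounded away from zero on $\Omega'$, so Lemma \ref{le:projection} extends $\bar x$ to a bounded array on $\Omega$. For any linear combination of the regressors with a unit coefficient vector, the least-squares properties of $\bar x$ and $\hat x$ give
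\begin{equation}\label{eq:pyth}
\sum_{\Omega'}\hat\omega\bar x^2\le\sum_\Omega\hat\omega\hat x^2,\qquad
\sum_\Omega\hat\omega\hat x^2+\sum_\Omega\hat\omega(\bar x-\hat x)^2=\sum_\Omega\hat\omega\bar x^2\le\sum_{\Omega'}\hat\omega\bar x^2+C|B| .
\end{equation}
Hence $\sum_\Omega\hat\omega(\bar x-\hat x)^2\le C|B|$ and $\widehat W=\sum_{\Omega'}\hat\omega_e\bar x_e\bar x_e'+\cO(|B|)$.

The denominators in $\hat b$ are at least $cN$. By the Cauchy--Schwarz inequality, replacing $\hat x$ by $\bar x$ changes $\hat b$ by at most $C(N|B|)^{1/2}$. Deleting the cells in $B$ afterwards affects at most $3|B|$ of the ratios in $\hat b$, and each ratio is bounded. Up to $\cO(N)$, we may therefore compute $\hat b$ and $\widehat W$ from $\Omega'$ and $\bar x$.

\medskip\noindent\textbf{Plug-in error.} For a random vector $\hat z$ and a non-random vector $z$ on $\Omega'$, write $\hat z\approx z$ if both have entries bounded by $C$ wpa1 and
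\[
\norm{\hat z-z}_2=\OP(N),\qquad\norm{\hat z-z-Mu}_1=\OP(N^2)
\]
for some non-random matrix $M$ with $\norm{M}_2\le C$. This relation has three properties.
\begin{itemize}
\item It is preserved by non-random matrices with bounded $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$.
\item It is preserved by elementwise functions of finitely many vectors, if the function is smooth on a fixed compact convex set containing their values. This follows from Taylor's theorem.
\item It implies $\sum_e(\hat z_e-z_e)=\OP(N^2)$, since $\sum_e(Mu)_e$ has mean zero and variance $\cO(N^3)$.
\end{itemize}
By \eqref{eq:fixed}, Lemma \ref{le:poly} i), and $\norm{R}_1\le CN^{3/2}\norm{R}_2$, we have $\eta+\Delta\approx\eta$. Thus $\hat\omega\approx\omega$, and likewise for $\mt$.

For each column, $\bar x-\tilde x$ lies in $V$, while $\omega\tilde x$ and $\hat\omega\bar x$ are orthogonal to $V$. Therefore
\[
\bar x-\tilde x=-Q_V\big((\hat\omega-\omega)\bar x\big)=-Q_V\big((\hat\omega-\omega)\tilde x\big)-Q_V\big((\hat\omega-\omega)(\bar x-\tilde x)\big).
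\]
The first equality gives $\norm{\bar x-\tilde x}_2=\OP(N)$. The last term then has $1$-norm $\OP(N^2)$, and so $\bar x\approx\tilde x$.

Next, $NS_{ee}$ is the sum of the reciprocals of $\omega(\ell)/N$ over the three lines through $e$. These three quantities are bounded away from zero, and they arise from $\omega$ through matrices as in the first property. The three properties now give
\begin{equation}\label{eq:plugin}
N(\hat b-b)=\OP(N^2),\qquad\widehat W-W=\OP(N^2).
\end{equation}

\medskip\noindent\textbf{Conclusion.} Since $b=\cO(N^2)$, equations \eqref{eq:expansion} and \eqref{eq:plugin} imply
\[
\tilde\beta-\beta^0=W^{-1}\tilde x'u+\OP(N^{-2}).
\]
The argument in \eqref{eq:pyth} also applies with the true weights. It shows that returning from $\Omega'$ to $\Omega$ changes $W$ by $\cO(|B|)$ and $\tilde x'u$ by $\OP(|B|^{1/2})$. This proves the stated expansion. The summands of $\tilde x'u$ are independent, centered, and bounded, and their covariances sum to $W$. Lyapunov's theorem and \eqref{eq:plugin} complete the proof. \hfill$\square$

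\subsection{Proof of Lemma \ref{le:projection}}\label{app:projection}

We use Lemmas \ref{le:max} and \ref{le:rounding}, and the notation $\cV_0$ and $\Lambda$ introduced before them. Set $\omega=0$ outside $\Omega$. Let $\ip{Z,G}=|\Gamma|^{-1}\sum_{e\in\Gamma}Z_eG_e$, with associated norm $\norm{\cdot}$.

Define a self-adjoint operator $\cA$ on $\cV$ by $\ip{\cA Z,G}=\ip{\omega Z,G}$ for all $G\in\cV$. It annihilates the indicators of unobserved pairs, and so it preserves their orthogonal complement $\cV_0$. Taking line indicators for $G$ shows that $\Lambda(Z)\le\norm{\cA Z}_\infty$. By Lemma \ref{le:max}, there is a constant $C_0$ with
\[
\norm{Z}_\infty\le C_0\big(\norm{\cA Z}_\infty+\norm{Z}\big)\qquad\text{for }Z\in\cV_0 .
\]

\medskip\noindent\textbf{Few small eigenvalues.} Let $E\subseteq\cV_0$ be spanned by the eigenvectors in $\cV_0$ with eigenvalue at most $\lambda_0=1/(2C_0)$. Let $R$ be the smallest number such that $\norm{Z}_\infty\le R\norm{Z}$ on $E$. Then $R\le C_0(R\lambda_0+1)$, so $R\le2C_0$. An orthonormal basis $(\psi_k)$ of $E$ satisfies $\sum_k\psi_k(e)^2\le R^2$ at every cell. Averaging over the cells gives $\dim E\le4C_0^2$. This proves the second claim of the lemma.

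\medskip\noindent\textbf{The large eigenvalues.} Let $\norm{f}_\infty\le1$. The array $Z=\Phi f$ is orthogonal to the kernel of $\cA$ and satisfies
\begin{equation}\label{eq:normal}
\ip{\omega Z,G}=\ip{\omega f,G}\qquad\text{for all }G\in\cV .
\end{equation}
Write $Z=Z_0+\sum_{k=1}^ma_k\psi_k$. Here $Z_0\in\cV_0$ is orthogonal to $E$, the $\psi_k\in E$ are orthonormal eigenvectors with eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$, and $m\le4C_0^2$. By \eqref{eq:normal},
\[
\lambda_0\norm{Z_0}^2\le\ip{\omega Z,Z}\le1,\qquad\lambda_k|a_k|\le1,\qquad\Lambda(Z)\le1 .
\]
Hence $\Lambda(Z_0)\le1+mR$, and Lemma \ref{le:max} gives $\norm{Z_0}_\infty\le C$.

\medskip\noindent\textbf{The small eigenvalues.} It remains to bound $\norm{a}_2$. Fix $k$ and $\epsilon\in(0,1)$. Lemma \ref{le:rounding}, applied to $\psi_k$, gives $G\in\cV$ with $\norm{G-\psi_k}_\infty\le\epsilon$ and $\ip{\omega,|G|}\le C_\epsilon\lambda_k$. For this $G$, equation \eqref{eq:normal} reads
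\[
\lambda_ka_k+\Big\langle\sum_{l\ge k}\lambda_la_l\psi_l,\ G-\psi_k\Big\rangle=\Big\langle\omega\Big(f-Z_0-\sum_{l<k}a_l\psi_l\Big),\ G\Big\rangle .
\]
Since $\lambda_l\le\lambda_k$ for $l\ge k$, division by $\lambda_k$ gives
\[
|a_k|\le\epsilon\norm{a}_2+C_\epsilon\Big(1+\sum_{l<k}|a_l|\Big).
\]
It follows by induction on $k$ that $|a_k|\le\epsilon\norm{a}_2+C_{k,\epsilon}$ for every $\epsilon\in(0,1)$. For the induction step, use the last display with $\epsilon/2$ and the induction hypothesis with $\epsilon/(2kC_{\epsilon/2})$. Taking $\epsilon=1/(2\sqrt m)$ now gives $\norm{a}_2\le C$. Therefore $\norm{Z}_\infty\le\norm{Z_0}_\infty+R\norm{a}_2\le C$. \hfill$\square$

\section{Intermediate results}

\subsection{Consequences of overlap}

Let $\cV_0$ consist of the arrays in $\cV$ that sum to zero over each unobserved pair. Given weights $\omega$, set to zero outside $\Omega$, define
\[
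\Lambda(Z)=\max_{\text{lines }\ell}\ \frac1{|\ell|}\Big|\sum_{e\in\ell}\omega_eZ_e\Big| .
\]

\begin{lemma}[Maximum inequality]\label{le:max}
Under the conditions of Lemma \ref{le:projection}, every $Z\in\cV_0$ satisfies $\norm{Z}_\infty\le C(\Lambda(Z)+\bar Z)$, where $\bar Z$ is the average of $|Z_e|$ over $\Gamma$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{le:max}.} Write $\Lambda=\Lambda(Z)$. View a slice as a matrix whose rows $r$ are cross-sectional lines. If its columns $s$ are pairs, delete the unobserved ones. Let $f$ be the values of $Z$ on any parallel slice. On the given slice, we then have $Z_{rs}=f_{rs}+a_r+b_s$ for some vectors $a$ and $b$. Put
\[
F_r=\frac1N\sum_s\omega_{rs}|f_{rs}|,\qquad F^s=\frac1N\sum_r\omega_{rs}|f_{rs}|,\qquad F=\frac1{N^2}\sum_{r,s}\omega_{rs}|f_{rs}|,
\]
with the weights of the given slice. We claim that, for all $r$ and $s$,
\begin{equation}\label{eq:twoway}
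|Z_{rs}-f_{rs}|\le C(\Lambda+F_r+F^s+F).
\end{equation}

Define the stochastic matrices $p_{rs}=\omega_{rs}/\sum_{s'}\omega_{rs'}$ and $q_{sr}=\omega_{rs}/\sum_{r'}\omega_{r's}$. Their entries are at most $C/N$. The vectors $\xi=a+pb$ and $\zeta=b+qa$ satisfy $|\xi_r|\le C(\Lambda+F_r)$ and $|\zeta_s|\le C(\Lambda+F^s)$. Hence $\norm{q\xi}_\infty+\norm{p\zeta}_\infty\le C(\Lambda+F)$. The vector $\bar a=a-\xi$ solves
\[
\bar a=pq\bar a+pq\xi-p\zeta .
\]
By overlap, $\sum_s\min(p_{rs},p_{r's})\ge c$ for any two rows. So $p$ shrinks the range (maximum minus minimum) of a vector by a factor of at most $1-c$, and $q$ does not enlarge it. The range of $\bar a$ is therefore at most $C(\Lambda+F)$. Now \eqref{eq:twoway} follows from
\[
a_r+b_s=\xi_r+\zeta_s+\big(\bar a_r-(q\bar a)_s\big)-(q\xi)_s .
\]

Sum \eqref{eq:twoway} over $r$ and $s$, and average over the choice of the parallel slice. This shows that, in every slice, the sum of $|Z_e|$ over all cells of $\Gamma$ that belong to observed pairs is at most $CN^2(\Lambda+\bar Z)$.

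Next fix $(i,j,t)$, and apply \eqref{eq:twoway} to the slice of period $t$, with $f$ taken from period $t'$. The terms $F_r$, $F^s$, and $F$ involve only observed pairs. Averaging over $t'$ and using the previous bound for the slices of $i$ and $j$, we get
\[
\frac1T\sum_{t'}|Z_{ijt}-Z_{ijt'}|\le C(\Lambda+\bar Z).
\]
Finally, there is a probability vector $\pi$ with entries at most $C/T$ such that $|\sum_{t'}\pi_{t'}Z_{ijt'}|\le C\Lambda$. If the pair is observed, take $\pi_{t'}$ proportional to $\omega_{ijt'}$. Otherwise take $\pi$ uniform. Thus $|Z_{ijt}|\le C(\Lambda+\bar Z)$. \hfill$\square$

\begin{lemma}[Rounding]\label{le:rounding}
Let Assumption \ref{as:2} hold and let $\epsilon\in(0,1)$. For every $Z\in\cV$ there is $G\in\cV$ with $\norm{G-Z}_\infty\le\epsilon$ and
\[
|\{e\in\Omega:G_e\ne0\}|+\sum_{e\in\Omega}|G_e|\le C_\epsilon\sum_{e\in\Omega}Z_e^2 ,
\]
where $C_\epsilon$ depends only on $\epsilon$ and $\kappa$.
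\end{lemma}

\noindent\textbf{Proof of Lemma \ref{le:rounding}.} Put $n_0=\lfloor2\kappa^{-6}\rfloor$, $q_0=\lceil2/\epsilon\rceil$, and $\tau=1/(400\,q_0\,20^{n_0})$. Let $F=\{e\in\Omega:|Z_e|>\tau\}$, so that $|F|\le\tau^{-2}\sum_\Omega Z_e^2$. Write $Z_{ijt}=\alpha_{it}+\gamma_{jt}+\rho_{ij}$ and
\[
U(i,j,t,t')=Z_{ijt}-Z_{ijt'} .
\]

\medskip\noindent\textbf{Most values of $U$ lie near a few numbers.} Draw $\sigma=(i',j',i_1,j_1,i_2,j_2)$ uniformly from $(\cI\times\cJ)^3$. We have the identities
\begin{align*}
U(i,j,t,t')&=Z_{ij't}-Z_{ij't'}+Z_{i'jt}-Z_{i'jt'}-(\alpha_{i't}+\gamma_{j't})+(\alpha_{i't'}+\gamma_{j't'}),\\
\alpha_{i't}+\gamma_{j't}&=Z_{i'j_1t}-Z_{i_1j_1t}+Z_{i_1j't}-(\rho_{i'j_1}-\rho_{i_1j_1}+\rho_{i_1j'}).
\end{align*}
The second also holds with $(t',i_2,j_2)$ in place of $(t,i_1,j_1)$. So $U(i,j,t,t')$ is a signed sum of $Z$ over ten cells, plus a term $Y(\sigma)$ that does not depend on $(i,j,t,t')$.

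Choose $j',i',j_1,i_1,j_2,i_2$ in this order, and use Assumption \ref{as:2} ii) at each step. This shows that, for every quadruple $(i,j,t,t')$, all ten cells are observed with probability at least $\kappa^6$.

Call a quadruple \emph{typical} if the probability that one of its ten cells lies in $F$ is at most $\kappa^6/2$. When the quadruple is also drawn uniformly, each of the ten cells is uniform on $\Gamma$. By Markov's inequality, the share of atypical quadruples is at most $20\kappa^{-6}|F|/|\Gamma|$.

For a typical quadruple, $Y(\sigma)$ lies within $10\tau$ of $U(i,j,t,t')$ with probability at least $\kappa^6/2$. At most $n_0$ disjoint intervals can each carry this much probability. Hence there are at most $n_0$ numbers $v_l$ such that $U$ is within $20\tau$ of one of them at every typical quadruple.

\medskip\noindent\textbf{A common lattice.} Apply Dirichlet's simultaneous approximation theorem to the numbers $q_0v_l$. It gives an integer $q$ with $q_0\le q\le q_020^{n_0}$ such that every $qv_l$ is within $1/20$ of an integer. Since $q\tau\le1/400$, the value $qU$ is within $1/10$ of an integer at every typical quadruple.

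For any base cell $(i_0,j_0,t_0)$,
\[
Z_{ijt}=Z_{ijt_0}+U(i,j_0,t,t_0)+U(i_0,j,t,t_0)-U(i_0,j_0,t,t_0).
\]
Define $G_{ijt}$ by rounding each of the four terms to the nearest multiple of $1/q$. Each term depends on at most two of $i,j,t$. Therefore $G\in\cV$, and $\norm{G-Z}_\infty\le2/q\le\epsilon$.

Let $e=(i,j,t)\in\Omega\setminus F$. Suppose that $(i,j,t,t_0)$ and the three quadruples in the last display are typical. Then $qZ_{ijt_0}=qZ_e-qU(i,j,t,t_0)$ is within $1/10+1/400$ of an integer. Hence $|qG_e|\le4/10+2/400<1$. As $qG_e$ is an integer, $G_e=0$.

When $e$ and the base cell are drawn independently and uniformly from $\Gamma$, each of these four quadruples is uniform. For some base cell, $G$ is therefore nonzero on at most $n_1=(1+80\kappa^{-6})|F|$ cells of $\Omega$. Finally,
\[
\sum_\Omega|G_e|\le\epsilon n_1+n_1^{1/2}\Big(\sum_\Omega Z_e^2\Big)^{1/2}\le C_\epsilon\sum_\Omega Z_e^2 .
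\]
This proves the lemma. \hfill$\square$

\begin{lemma}[Trimming]\label{le:trim}
Let Assumptions \ref{as:1} and \ref{as:2} hold and let $N$ be large. There is a non-random set $B\subset\Omega$ with $|B|\le(\log N)^C$ such that $\Omega'=\Omega\setminus B$ satisfies Assumption \ref{as:2} with $\kappa/2$, and the matrix $Q_V$ computed from $\Omega'$ satisfies
\[
\max_{e\in\Omega'}\,(Q_V)_{ee}\le\frac1{(|B|+1)\log^3N}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{le:trim}.} We start from $B=\emptyset$ and enlarge $B$ in steps. As long as $|B|\le\kappa N/2$, the set $\Omega'$ satisfies Assumption \ref{as:2} with $\kappa/2$ and has the same unobserved pairs as $\Omega$.

Suppose that the inequality fails at $e$. The vector $z=Q_V1_e/(Q_V)_{ee}\in V$ has $z_e=1$ and $z'Dz=1/(Q_V)_{ee}<(|B|+1)\log^3N$. Extend $z$ to an array in $\cV$, and apply Lemma \ref{le:rounding} to $\Omega'$ with $\epsilon=1/2$. The resulting $G$ is nonzero at $e$, and it is nonzero on at most $C(|B|+1)\log^3N$ cells of $\Omega'$. Add these cells to $B$.

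The array $G$ vanishes on the new $\Omega'$ but not on the old one. So each step raises the dimension of the space of arrays in $\cV$ that vanish on $\Omega'$. Each step also multiplies $|B|+1$ by at most $C\log^3N$, so $|B|\le\kappa N/2$ persists for any fixed number of steps when $N$ is large. By the second claim of Lemma \ref{le:projection}, the process stops after a bounded number of steps. \hfill$\square$

\subsection{Additional technical lemmas}

In this subsection, Assumption \ref{as:1} i), ii), and iv) hold, and every line contains either none or at least $cN$ of the cells in use. Overlap is not needed.

\begin{lemma}[Leverages]\label{le:leverage}
We have $\sum_eQ_{ee}\le CN^2$ and
\[
\norm{Q-S}_F^2+\sum_e|Q_{ee}-S_{ee}|+\sum_eQ_{ee}^2\le CN .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{le:leverage}.} Let $U$ be the matrix with the unit columns $D^{1/2}1_\ell/\omega(\ell)^{1/2}$. Put $M=UU'=D^{1/2}SD^{1/2}$, and let $P=D^{1/2}QD^{1/2}$ be the orthogonal projection on $D^{1/2}L$.

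Two distinct lines share at most one cell. So $U'U-\mathbb{I}$ has $\cO(N^3)$ nonzero entries, each of size $\cO(1/N)$. The range of $M$ has codimension at most $K$ in the range of $P$, and $M$ has the same nonzero eigenvalues as $U'U$. Hence
\[
\norm{P-M}_F^2\le K+\norm{U'U-\mathbb{I}}_F^2\le CN .
\]
Since $PM=MP=M$,
\[
P-M=(P-M)^2-U(U'U-\mathbb{I})U' .
\]
The first matrix on the right is positive semidefinite with trace at most $CN$. Each diagonal entry of the second is a sum of six terms of size $\cO(N^{-2})$. Thus $\sum_e|P_{ee}-M_{ee}|\le CN$. All claims now follow from $\omega_e\ge c$ and $S_{ee}\le C/N$. \hfill$\square$

\begin{lemma}[Polynomials in the score]\label{le:poly}
Let the diagonal matrix $A$ and the vector $a$ be non-random with bounded entries. Let $d=Qu$ and $g=Gu$, where $G$ is $Q$ or $QAQ$. Then
\begin{enumerate}[i)]
\item $\norm{d}_2=\OP(N)$ and $\norm{d}_4+\norm{g}_4=\OP(N^{1/4})$,
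\item $d'Ad=\sum_eA_{ee}S_{ee}+\OP(N)$,
\item $\sum_ea_eg_ed_e^2=\OP(N)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{le:poly}.} In both cases, $G$ is symmetric and $\norm{G}_2\le C$. By \eqref{eq:rows} and the Cauchy--Schwarz inequality, $\sum_fG_{ef}^2\le CQ_{ee}$ and $|G_{ef}|\le C(Q_{ee}+Q_{ff})$. Thus $\E d_e^2=Q_{ee}$ and $\E g_e^4\le CQ_{ee}^2$. Lemma \ref{le:leverage} now gives i).

The quadratic form $d'Ad$ has mean $\sum_eA_{ee}Q_{ee}$ and variance at most $C\norm{QAQ}_F^2\le CN^2$. Lemma \ref{le:leverage} gives ii).

Let $X$ be the sum in iii). Its mean satisfies
\[
|\E X|=\Big|\sum_{e,f}a_eG_{ef}Q_{ef}^2\,\E u_f^3\Big|\le C\sum_{e,f}(Q_{ee}+Q_{ff})Q_{ef}^2\le C\sum_eQ_{ee}^2\le CN .
\]
Let $X_f$ be obtained from $X$ by setting $u_f=0$. The Efron--Stein inequality gives $\operatorname{Var}X\le\sum_f\E(X-X_f)^2$ (Boucheron, Lugosi, and Massart 2013, Theorem 3.1). Since $X$ is cubic in $u$ and $|u_f|\le1$,
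\[
|X-X_f|\le|\partial_fX|+|\partial_f^2X|+|\partial_f^3X| .
\]
The gradient of $X$ is $G(ad^2)+2Q(agd)$. Its expected squared norm is at most $C\,\E(\norm{d}_4^4+\norm{g}_4^4)\le CN$. The higher derivatives are
\[
\partial_f^2X=\sum_ea_e\big(2g_eQ_{ef}^2+4d_eG_{ef}Q_{ef}\big),\qquad\partial_f^3X=6\sum_ea_eG_{ef}Q_{ef}^2 .
\]
By Minkowski's inequality, both have second moment at most $CQ_{ff}^2$. Hence $\operatorname{Var}X\le CN$, which proves iii). \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Czarnowske, D., and A. Stammann (2025). (Debiased) inference for fixed effects estimators with three-dimensional panel and network data. arXiv:2512.18678, version of October 2026.

Czarnowske, D., and A. Stammann (2026). Inference for fixed effects estimators when panels are unbalanced. arXiv:2607.10246.

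De Loera, J. A., and S. Onn (2006). All linear and integer programs are slim 3-way transportation programs. \emph{SIAM Journal on Optimization} 17.

Ding, M., R. Kyng, M. Probst Gutenberg, and P. Zhang (2022). Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets. arXiv:2202.05011.

Fern\'andez-Val, I., and M. Weidner (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics} 192.

Fern\'andez-Val, I., and M. Weidner (2018). Fixed effects estimation of large-$T$ panel data models. \emph{Annual Review of Economics} 10.

Fienberg, S. E., and A. Rinaldo (2012). Maximum likelihood estimation in log-linear models. \emph{Annals of Statistics} 40.

Frank, A., and \'E. Tardos (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica} 7.

Gromov, M. (2010). Singularities, expanders and topology of maps. Part 2. \emph{Geometric and Functional Analysis} 20.

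Grothendieck, A. (1954). Sur certains sous-espaces vectoriels de $L^p$. \emph{Canadian Journal of Mathematics} 6.

Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Hinz, J., A. Stammann, and J. Wanner (2020). State dependence and unobserved heterogeneity in the extensive margin of trade. Working paper.

Jochmans, K., and M. Weidner (2019). Fixed-effect regressions on network data. \emph{Econometrica} 87.

Kaufman, T., D. Kazhdan, and A. Lubotzky (2016). Isoperimetric inequalities for Ramanujan complexes and topological expanders. \emph{Geometric and Functional Analysis} 26.

Muris, C., and C. Pakel (2025). Triadic network formation. arXiv:2509.26420.

Neyman, J., and E. L. Scott (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.

Stammann, A. (2023). Debiased fixed effects estimation of binary logit models with three-dimensional panel data. arXiv:2311.04073.

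Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Weidner, M., and T. Zylkin (2021). Bias and consistency in three-way gravity models. \emph{Journal of International Economics} 132.

\endgroup
\end{document}
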